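# Freight Consolidation on a Single Lane without a Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a shipper on a single lane loses by not knowing future orders. There is one transportation mode, orders can be split, and any number of trucks can be hired. Daily truck prices and capacities are posted in advance, but an order becomes known only when it is placed. With identical trucks and a constant price, the send-when-deadline policy loses nothing. For equal capacities and arbitrary prices, we show that the best worst case ratio is exactly 4 for deterministic policies and e for randomized ones. When capacities vary too, no constant ratio is possible, even with two truck sizes. If the tariff has at most $m$ distinct prices per unit of capacity, and truck prices differ by a factor of at most $\rho$, the best ratio is $\Theta(\min\{\sqrt m,\rho\})$. The upper bound is deterministic, and the lower bound also holds for randomized policies. The upper bound is also $O(\sqrt{\log 2\kappa})$, where $\kappa$ is the ratio of the largest capacity to the smallest.

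# 1 Introduction

A shipper who contracts trucks on a lane usually knows the carrier's terms well ahead of time. It knows much less about its own future orders. Geng and Klabjan (2014) model the lane with a price and a truck capacity for each day, and they take the orders of the whole horizon as given. For identical trucks and prices that never rise, they prove that the send-when-deadline policy is optimal. This policy never looks at an order that has not yet been placed. In their special case, therefore, a perfect forecast is worth nothing. We ask what it is worth in the rest of their single-mode model.

To see the difficulty, suppose that a small truck is cheap today and a large truck is offered next week. An order in hand can use either. If more orders arrive and can share the large truck, waiting pays off. If none arrive, or if they are due before next week, the shipper has let the cheap truck go for nothing.

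We measure the value of a forecast by the worst case ratio between the cost of a policy that learns orders as they are placed and the minimum cost in hindsight. All deadlines must be met.

We make three contributions. First, for equal capacities, it suffices to move deadlines forward by a simple rule and then apply send-when-deadline. This gives ratio 4, or e with randomization, and neither constant can be improved. Second, we construct tariffs with $m$ distinct prices per unit of capacity on which every policy, randomized or not, has ratio at least $\sqrt m/4$. Third, we give a deterministic policy with ratio $O(\sqrt m)$ on every such tariff, whatever the horizon and the number of orders. This is our main result. The same policy has a constant ratio if either the prices or the capacities stay within a constant factor. A forecast can thus be worth an unbounded factor only when both vary.

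Section 2 reviews related work and Section 3 defines the problem. Section 4 treats equal capacities and Section 5 treats unequal capacities. Two longer proofs are in the appendices.

# 2 Literature Review

Geng and Klabjan (2014) show that the problem with known orders is NP-hard for unequal capacities, and they describe the convex hull for equal capacities. Even et al. (2008) give a dynamic program for the corresponding rectangle stabbing problem. Rules of the send-when-deadline type also appear in active time scheduling (Chang et al. (2014)).

The closest online work is Calinescu et al. (2026), who schedule unit jobs with deadlines on machines of different costs and capacities. In our terms, the same menu of trucks is offered every day. They obtain ratio 8 and a lower bound of 2. We let the offer change from day to day, and show that this rules out a constant ratio. Naor and Tsachor (2026) obtain a constant ratio for joint replenishment with deadlines and time-dependent opening costs, given predictions of those costs. Their replenishments have no capacity. Chiang et al. (2026) study unsplittable orders and identical trucks.

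Up to a factor of 2, our problem is a non-metric facility location problem in which days are facilities. The randomized algorithm of Alon et al. (2006) therefore has ratio $O(\log T\log n)$ for $T$ days and $n$ orders. Our bounds depend on neither quantity. Unbounded ratios are known for several problems with many time scales, including parking permits (Meyerson (2005)), acknowledgment with general delays (Bhore et al. (2026)) and clairvoyant dynamic bin packing (Azar and Vainstein (2019)). The last of these also has a square root as its tight bound, in a different model.

The constants 4 and e are those of online bidding (Chrobak et al. (2008)) and of line aggregation with deadlines (Bienkowski et al. (2021), Lu (2026)). We borrow the geometric rounding and the random shift used there. What Section 4 adds is that truck capacities and arbitrary price patterns cause no further loss. In Section 5, orders are pooled into lots of growing size, in the spirit of buy-at-bulk aggregation (Guha et al. (2001)). A large lot is justified by orders that would fill a smaller one, much as in Calinescu et al. (2026).

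# 3 Problem Setting

Each order has an integer weight, a placement day and a sending-out deadline. The interval between these two days, inclusive, is its *window*. Orders can be split, so we regard an order as a set of *units* of weight 1. A schedule sends every unit on a day of its window. We use the following notation.

- $T$: the number of days
- $e_k>0$: the price of a truck on day $k$
- $C_k$: the capacity of a truck on day $k$, a positive integer
- $m$: the number of distinct *rates* $e_k/C_k$
- $\rho=\max_k e_k/\min_k e_k$ and $\kappa=\max_k C_k/\min_k C_k$
- $\mathrm{OPT}$: the minimum cost of a schedule for the given orders

Sending $w$ units on day $k$ costs $e_k\lceil w/C_k\rceil$. We call the sequence $(e_k,C_k)$ the *tariff*. A day with several truck types can be replaced by consecutive days, one for each type, so menus are included.

A *policy* knows the tariff. On day $t$ it learns the orders placed on that day, with their deadlines, and then decides what to send. It has *ratio* $\alpha$ on a tariff if its cost is at most $\alpha\cdot\mathrm{OPT}$ for every set of orders. For a randomized policy we take the expected cost, and the orders do not depend on the policy's random choices.

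# 4 Equal Capacity Case

Let $C_k=C$ for all $k$. The *send-when-deadline* policy dispatches each day the fewest trucks that hold the units due that day. It fills any spare room with other waiting units, earliest deadline first. We use the fact that this policy minimizes the total number of trucks (Geng and Klabjan (2014), Theorem 3).

To account for prices, we shorten the windows. As an example, take four days with prices 3, 4, 9 and 7, and round these up to powers of 2, which gives 4, 4, 16 and 8. An order with window $[1,4]$ is now treated as due on day 2, the last day with its lowest rounded price. An order with window $[3,4]$ keeps its deadline.

In general, fix $b>1$ and $\theta\in[0,1)$, and give day $k$ the *grade* $g_k=\lceil\log_b e_k-\theta\rceil$. The *advanced deadline* of an order is the last day of minimum grade in its window. The *advanced-deadline policy* applies send-when-deadline to these deadlines. If prices never rise, it is send-when-deadline itself.

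**Theorem 1.** *For equal capacities, the advanced-deadline policy has ratio 4 if $b=2$. It has ratio $\mathrm e$ if $b=\mathrm e$ and $\theta$ is uniformly distributed.*

*Proof.* Let $y_k^*$ be the number of trucks on day $k$ in an optimal schedule. Let $Y_g$ be the number of trucks that the policy dispatches on days of grade at least $g$. We claim that

$$Y_g\le\sum_{k:\,g_k\ge g}(g_k-g+1)\,y_k^*.\tag{1}$$

Let $J$ be a maximal interval of days of grade at least $g$, and let $I_J$ be the orders whose advanced deadline lies in $J$. The whole window of such an order lies in $J$. Any other order waiting during $J$ has its advanced deadline after $J$. It causes no dispatch in $J$, and it is loaded only after the orders of $I_J$. Hence the policy uses in $J$ the minimum number of trucks needed to send $I_J$ by the advanced deadlines.

We bound this minimum by modifying the optimal schedule. Consider one of its trucks on a day $k\in J$. The units of $I_J$ on it with advanced deadline at least $k$ stay on it. If such a unit has advanced deadline $d<k$, all days in $(d,k]$ have grade above $g_d$. Thus $g\le g_d<g_k$, and $d$ is the last day before $k$ of grade $g_d$. There are at most $g_k-g$ such days, and one truck on each suffices. Summing over all trucks and all $J$ gives (1).

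Since $e_k\le b^{g_k+\theta}$, the policy pays at most

$$\sum_{g\in\mathbb Z}\left(b^{g+\theta}-b^{g-1+\theta}\right)Y_g\le\sum_k y_k^*\,b^{g_k+\theta}\left(1-\frac1b\right)\sum_{i\ge0}\frac{i+1}{b^i}=\frac b{b-1}\sum_k y_k^*\,b^{g_k+\theta}.$$

For $b=2$ we have $b^{g_k+\theta}<2e_k$. For $b=\mathrm e$ and uniform $\theta$, the expectation of $b^{g_k+\theta}$ is $(\mathrm e-1)e_k$. Both claims follow. □

Neither constant can be improved.

**Theorem 2.** *For every $\alpha<4$, there is a tariff with equal capacities and increasing prices on which no deterministic policy has ratio $\alpha$. The same holds for randomized policies and every $\alpha<\mathrm e$.*

The proof is given in Appendix A.

# 5 Unequal Capacity Case

We first show that a forecast can be worth an unbounded factor. We then give a policy that matches this bound.

## 5.1 A lower bound

In the construction, most orders can share one large truck. A few are decoys that cannot, and they look like the others until their cheap day has passed.

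**Theorem 3.** *For every integer $n\ge2$, there is a tariff with $m=n^2$, $\rho=n$ and $\kappa=n^{n^2}$ on which every randomized policy has ratio at least $n/4$. The same bound holds on a tariff with $m=n^2$ and only two distinct capacities.*

*Proof.* Let $D=n^2$, and take a complete binary tree whose leaves have depth $D$. List the nodes other than the root in preorder, left child first. Give each node one day, and give each leaf a second day right after its first. The days of a node $v$ and its descendants form an interval $I(v)$.

On the first day of a node of depth $i$, a truck has price 1 and capacity $n^{D-i}$. On the second day of a leaf, a truck has price $n$ and capacity $n^D$. This tariff has the stated parameters. For the version with two capacities, use instead capacity 1 and price $n^{i-D}$ on the first day of a node of depth $i$. The rates are the same, and the argument below applies to both versions.

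We generate orders along a random path that starts at the root. For $i=1,\dots,D$, let $v_i$ be the left child of the current node, and place an order of weight $n^{D-i}$ with window $I(v_i)$. Independently, with probability $1/n$, declare this order a *decoy* and move to the right child. Otherwise move to $v_i$.

In hindsight, each decoy can be sent on its placement day at cost 1. All other orders fit on one truck on the second day of the final leaf. Hence $\mathbb E[\mathrm{OPT}]\le n+D/n=2n$.

Now consider order $i$ under any policy. If at least half of it is sent on its placement day, that day costs at least $1/2$. Suppose that less is sent. The policy has seen only orders $1,\dots,i$, so order $i$ is still a decoy with probability $1/n$. The remaining days of $I(v_i)$ each have price $n$ or rate at least $n^{i+1-D}$, so they cost at least $n/2$ in total. We charge these remaining days to $i$ if the order is a decoy, and we always charge the placement day to $i$.

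The expected charge to each $i$ is at least $1/2$. No day is charged twice, because the path never enters the subtree of a decoy. The expected cost is therefore at least $D/2\ge(n/4)\,\mathbb E[\mathrm{OPT}]$. □

## 5.2 The buffer policy

The policy has an integer parameter $\lambda\ge1$. It pools units into lots. A lot that can be sent alone for about $p$ may wait for a shared truck that costs up to $\lambda p$. Waiting in vain loses a factor of about $\lambda$. Ignoring still more expensive trucks loses a factor of about $m/\lambda$. The rules below ensure that these two losses add rather than multiply.

### 5.2.1 Buffers

Let $C_{\min}=\min_kC_k$ and $s_j=16^jC_{\min}$. Round $e_k$ and $e_kC_{\min}/C_k$ up to integer powers of 16, and call the results $\hat e_k$ and $\hat c_k$. For a day $k$, a unit $x$ and an integer $j\ge0$, define

$$f_k(j)=\max\{\hat e_k,\,16^j\hat c_k\},\qquad \pi_x(j)=\min\{f_k(j):k\text{ is in the window of }x\}.$$

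Sending at most $as_j$ units on day $k$ costs at most $(1+a)f_k(j)$. Also $f_k(0)=\hat e_k$, and increasing $j$ by one multiplies each of $f_k(j)$ and $\pi_x(j)$ by 1 or 16.

There is a *buffer* $(j,p)$ for each *rank* $j\ge0$ and each *class* $p$, where $p\ge\min_k\hat e_k$ is a power of 16. A new unit $x$ is inserted into $(0,\pi_x(0))$. It may later be promoted, one rank at a time, and at rank $j$ it lies in $(j,\pi_x(j))$. For $j\ge1$, buffer $(j,p)$ therefore receives units only from $(j-1,p)$ and $(j-1,p/16)$, which we call its *feeders*.

Units are ordered by deadline, with ties broken by order of insertion. The first unit of a nonempty buffer is its *head*, and the head's deadline is the buffer's deadline. To *book* a buffer on a day is to remove all its units and commit to sending them on that day. We use the following terms.

- Day $k$ is *cheap* for $(j,p)$ if $f_k(j)\le p$.
- The *reach* $h_p(k)$ is the largest $j$ with $f_k(j)\le\lambda p$, or $-1$ if there is none.
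- Day $k$ *serves* a nonempty buffer $(j,p)$ if $h_p(k)\ge j$ and $k$ is no later than the buffer's deadline.
- The *tier* $\tau(j,p)$ is the number of distinct values $\hat c_k$ that exceed $p/16^j$.

Within a class, the tier rises by 0 or 1 from one rank to the next, and buffers of the same tier have the same cheap days. The tier of a feeder of $(j,p)$ differs from $\tau(j,p)$ by at most 1.

A unit $x$ of rank $j-1$ is *eligible* if its window contains a day, today or later, that is cheap for $(j,\pi_x(j))$. The eligible units of one buffer that share a value of $\pi_x(j)$ form a *queue*. The queue is *overfull* if it has $s_j+1$ units. In that case its last unit is *promoted* to rank $j$, and the other $s_j$ units are the *witnesses* of this promotion. Note that a head is never promoted.

### 5.2.2 Phases

Each class $p$ runs in phases and closes the days one at a time. A day not yet closed for the class is *open*. The class keeps a set $L_p$ of tiers, initially empty. It also keeps $M_p$, the largest reach of a day closed in its current phase, with $M_p=-1$ if there is none.

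A nonempty buffer of class $p$ is *local* if its tier is in $L_p$. It is *watched* if it is not local and its rank is at most $M_p$. The policy maintains two conditions in each class.

- **(I1)** Every nonempty buffer that is not watched has an open cheap day no later than its deadline.
- **(I2)** There is a set of at most two open days such that each watched buffer is served by one of them.

**Algorithm 1: The buffer policy on day $t$.**

1. Repeat while some queue is overfull or some new unit has not been inserted.
   - (a) If a queue is overfull, promote its last unit. Otherwise insert a new unit.
   - (b) If (I2) now fails in the class that received the unit, end its phase by a *conflict*.
2. For each class $p$, in increasing order, do the following.
   - (a) Close day $t$ and update $M_p$.
   - (b) For each tier in $L_p$ that contains a buffer violating (I1), choose one such buffer as the *trigger*. Book on day $t$ all buffers of class $p$ in this tier, and the feeders of the trigger. We call this a *local dispatch*.
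   - (c) If some tier has had two local dispatches in this phase, end the phase by a *reset*. Otherwise, if (I2) fails, end it by a *conflict*.
3. Send the units booked on day $t$.

Each pass through loop 1 or loop 2 is a *step*. Only finitely many classes ever hold a unit.

At a conflict in class $p$, we identify two watched buffers, which may coincide. Let $A$ be a watched buffer with the earliest deadline. Let $H$ be the largest reach of an open day no later than that deadline, with $H=-1$ if there is no such day. One open day serves all watched buffers of rank at most $H$. Since (I2) fails, some watched buffer has rank above $H$. Let $B$ be one with the earliest deadline among these.

A phase of class $p$ is ended as follows.

- Book all watched and all local buffers of classes $p$ and $p/16$. At a conflict, also book all buffers of these two classes whose tier is within $\lambda+1$ of $\tau(A)$ or $\tau(B)$.
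- For these bookings, use the first open cheap day for each buffer that is not watched. For the watched buffers of each class, use at most three days, today or later, that serve them.
- Set $M_p=-1$. After a conflict, let $L_p$ be the tiers within $\lambda$ of $\tau(B)$. After a reset, let $L_p$ be empty. The phase of class $p/16$ continues.

In particular, for $q\in\{p,p/16\}$, every buffer of class $q$ with rank at most $M_q$ is booked.

**Lemma 1.** *The policy is well defined, conditions (I1) and (I2) hold after every step, and every unit is sent within its window.*

*Proof.* Booking a buffer or removing a unit other than its head preserves both conditions. A unit that enters a buffer has an open cheap day in its window. So either the buffer's deadline is unchanged, or the buffer has an open cheap day no later than its new deadline. Thus (I1) survives Step 1(a), and three days serve the watched buffers.

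Now consider the closing of day $t$. It is not cheap for any buffer of rank above the updated $M_p$. Hence only local buffers can lose (I1). Day $t$ is cheap for those that do, and Step 2(b) books them. Day $t$ also serves every newly watched buffer, so again three days suffice.

After a phase ends, the class has no watched buffer, and its remaining buffers satisfy (I1). Finally, the two conditions imply that no unit is left in a buffer once its deadline has been closed. □

## 5.3 Worst case ratio of the buffer policy

We first bound the contents of the buffers.

**Lemma 2.** *At any time, at most $6s_j$ units in buffers have rank below $j$ and $\pi_x(j)=p$. Consequently a buffer of rank $j$ holds at most $12s_{j+1}$ units.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Call one of these units *live* if its window contains a day, today or later, that is cheap for $(j,p)$.

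The live units of rank $j-1$ lie in two queues. At most one queue is overfull at a time, so there are at most $2s_j+1$ of them. The units of smaller rank have $\pi_x(j-1)\in\{p,p/16\}$, so by induction there are at most $12s_{j-1}=3s_j/4$ of them. Since $s_j\ge16$, at most $3s_j$ units are live at any time.

Let $k$ be the last day before today that is cheap for $(j,p)$. A unit that is not live has a cheap day in its window, and its deadline is today or later. So its window contains $k$, and it was live at the end of loop 1 on day $k$. There are at most $3s_j$ such units.

The last statement follows because $\pi_x(j+1)$ takes at most two values on a buffer of rank $j$. □

By Lemma 2, any set of buffers from two classes, with ranks at most $j$, can be booked on day $k$ at cost $O(f_k(j))$. Ending a phase of class $p$ therefore costs $O(\lambda p)$ for the watched buffers, plus $O(p)$ for each of $O(\lambda)$ tiers. The next phase has at most $2(2\lambda+1)$ local dispatches, each of cost $O(p)$, and the first phase has none. Thus

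$$\text{cost of the policy}=O(\lambda)\sum_p p\,K_p,\tag{2}$$

where $K_p$ is the number of phases of class $p$ that end.

To bound $K_p$, fix an optimal schedule. Let $O_p$ be the set of days $k$ that it uses and that have $\hat e_k\ge p$. Call such a day *dear* for $p$ if $\hat e_k>\lambda p/16$. Let $N_p=|O_p|$, let $N_p'$ be the number of dear days, and let

$$\mu=\min\{m,\;1+\log_{16}\kappa\}.$$

**Lemma 3.** *There are numbers $P_p\ge0$ with $\sum_p pP_p\le32\,\mathrm{OPT}$ such that, for every class $p$,*

$$K_p\le8N_p+2P_p+3N_p'\,\mu/\lambda.$$

The lemma says that a day of the optimal schedule accounts for a constant number of phases, or for about $\mu/\lambda$ more if it is dear. The remaining phases are paid for by the rates at which that schedule sends the witnesses. The proof is in Appendix B.

**Theorem 4.** *On every tariff, the buffer policy with a suitable $\lambda$ has ratio $O\big(\min\{\sqrt m,\ \rho,\ \sqrt{\log2\kappa}\}\big)$. The hidden constant is absolute.*

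*Proof.* A day $k$ belongs to $O_p$ only if $p\le\hat e_k$, and it is dear only if $p<16\hat e_k/\lambda$. Classes are powers of 16 and $\hat e_k<16e_k$. Summing geometric series gives

$$\sum_p pN_p=O(\mathrm{OPT}),\qquad\sum_p pN_p'=O(\mathrm{OPT}/\lambda).$$

By (2) and Lemma 3, the ratio is $O(\lambda+\mu/\lambda)$. The choice $\lambda=\lceil\sqrt\mu\,\rceil$ gives $O(\sqrt\mu)$. If instead $\lambda=\lceil256\rho\rceil$, no day is dear for any class, because $p\ge\min_ke_k$. The ratio is then $O(\rho)$. □

Applying Theorem 3 with $n=\lfloor\min\{\sqrt m,\rho\}\rfloor$, when this is at least 2, gives the following.

**Corollary 1.** *Over tariffs with at most $m$ rates and price ratio at most $\rho$, the best possible worst case ratio is $\Theta(\min\{\sqrt m,\rho\})$, for deterministic and randomized policies alike.*

In terms of $\kappa$ alone our bounds do not quite meet. They are $\Omega(\sqrt{\log\kappa/\log\log\kappa})$ and $O(\sqrt{\log\kappa})$ for large $\kappa$. The constant in Theorem 4 is large, and we have not tried to reduce it. The policy also handles units one at a time, so we do not claim a running time polynomial in the binary length of the weights.

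# A Proof of Theorem 2

In both constructions $e_k=r^{k-1}$ for some $r>1$, every order has weight 1 and deadline $T$, and one truck can hold all orders. So $\mathrm{OPT}$ is at most the price on the last placement day.

*Deterministic policies.* Suppose that a policy has ratio $\alpha<4$, and choose $r$ with $\beta=\alpha r<4$. Place an order on day 1. Whenever the policy sends the waiting order before day $T$, place another on the next day. Let $t_1<\dots<t_n=T$ be the sending days, and let $S_i=e_{t_1}+\dots+e_{t_i}$ with $S_0=0$.

The sequence could stop after any order. Hence $S_1\le\alpha$, and for $1\le i<n$,

$$S_{i+1}\le\alpha e_{t_i+1}=\beta(S_i-S_{i-1}).$$

This is the recurrence of online bidding, and we finish as in Chrobak et al. (2008). The quotients $q_i=S_{i+1}/S_i$ exceed 1. They satisfy $q_1\le\beta$ and $q_i\le\beta(1-1/q_{i-1})\le(\beta/4)q_{i-1}$. So $n$ and $S_n$ are bounded independently of $T$. This contradicts $S_n\ge r^{T-1}$ for large $T$.

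*Randomized policies.* Fix integers $N\ge2$ and $n\ge1$, and let $r=N/(N-1)$ and $T=nN$. Place the first order on day 1. After an order on day $k$ that is not the $n$th, place the next one on day $k+g$ with probability $r^{-(g-1)}/N$, for $g=1,\dots,N-1$. With the remaining probability $r^{-(N-1)}$, place no more orders.

Let $Z_i$ be the price on the day of order $i$, or 0 if that order does not exist. Since $\sum_{g=1}^{N-1}r^g\cdot r^{-(g-1)}/N=1$, we have $\mathbb E[Z_i]=1$ for all $i\le n$. Therefore

$$\mathbb E[\mathrm{OPT}]\le(n-1)r^{-(N-1)}+1.$$

Fix the policy's random choices and the history up to the placement of order $i$ on day $k$. Let $k+\delta$ be the first day, from $k$ on, on which the policy would dispatch a truck if no further order came. With probability at least $r^{-\delta}$, no order is placed on days $k+1,\dots,k+\delta$. In that case the policy pays $r^\delta Z_i$ before the next placement day.

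The expected cost is thus at least $\sum_i\mathbb E[Z_i]=n$. As $n$ grows, the resulting lower bound on the ratio tends to $r^{N-1}$. This tends to $\mathrm e$ as $N$ grows. □

# B Proof of Lemma 3

We attach one or two buffers to each phase that ends. At a conflict we *blame* $A$ and $B$, once only if they coincide. At a reset we choose a tier with two local dispatches and blame the trigger of the first, at the time of that first dispatch. A blamed buffer and its feeders are always booked in the step of the blame. If the buffer has positive rank, the *witnesses of the blame* are those of the promotion that brought in its current head.

**Observation 1.** *Different blames have disjoint sets of witnesses.*

*Proof.* Let $y$ be the head of a blamed buffer $(j,p)$, and let $x$ be a witness. Then $x$ precedes $y$, and $\pi_x(j)=p$. Heads are never promoted and buffers are booked whole. So no unit preceding $y$ enters $(j,p)$ between the promotion of $y$ and the blame. Hence $x$ stays at rank $j-1$ until it is booked, which happens no later than the step of the blame.

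If two blames share $x$, they therefore concern the same buffer, and both heads entered it before the earlier blame. That blame empties the buffer, so the two blames are the same. □

Call day $k$ *large* for rank $j$ if $f_k(j)=\hat e_k$. Every day is large for rank 0. Since $\hat e_k/\hat c_k<16\kappa$, a day is large only for ranks below $1+\log_{16}\kappa$. Tiers lie between 0 and $m$. We conclude the following.

$$\text{Within a class, the tiers of ranks for which a given day is large differ by at most }\mu.\tag{3}$$

Call a blame of $(j,p)$ with $j\ge1$ *paid* if the optimal schedule sends at least half of its witnesses on days that are not large for $j$. Such a day $k$ has $16^j\hat c_k=f_k(j)\ge p$, so its rate is at least $p/(16s_j)$. The rates paid for these witnesses thus sum to at least $p/32$.

Let $P_p$ be the number of paid blames in class $p$. The rates paid for all units sum to at most $\mathrm{OPT}$, so Observation 1 gives $\sum_ppP_p\le32\,\mathrm{OPT}$.

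Every other blame can be tied to a day of the optimal schedule.

**Observation 2.** *For every unpaid blame of a buffer $(j,p)$, there is a day $o\in O_p$ that is large for $j$, is no later than the buffer's deadline, and has the following property. Suppose that a phase of class $p$ ends in a step before the step of the blame, with $o$ already closed for class $p$. Then:*

1. *Day $o$ is dear.*
2. *If that phase ends by a conflict with buffers $A$ and $B$, then $\tau(j,p)$ differs from both $\tau(A)$ and $\tau(B)$ by more than $\lambda$.*

We call $o$ the *certificate* of the blame.

*Proof.* Let $y$ be the head at the time of the blame. If $j=0$, let $o$ be the day on which the optimal schedule sends $y$. If $j\ge1$, that schedule sends more than half of the witnesses on days large for $j$, and we let $o$ be the last of these days. In both cases $o$ is no later than the deadline of $y$, and $\hat e_o=f_o(j)\ge p$. We distinguish two cases.

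Case 1: $y$ entered $(j,p)$ on day $o$ or earlier. This always holds if $j=0$. Then $y$ is in the buffer from before the closing of $o$ until the blame.

Case 2: $y$ entered after day $o$. More than $s_j/2$ witnesses had been inserted by the end of loop 1 on day $o$. All witnesses come from one feeder $(j-1,p')$. By Lemma 2, at most $6s_{j-1}<s_j/2$ of them had rank below $j-1$ at that time. So some witness $x$ is in the feeder from before $o$ is closed for any class until $y$ is promoted. From then on $y$ is in $(j,p)$.

In either case, a phase ending as in the statement fails to book the buffer holding $y$ or, if $y$ has not yet entered it, the feeder holding $x$. A conflict books both of these if $\tau(j,p)$ is within $\lambda$ of $\tau(A)$ or $\tau(B)$. This proves the second claim.

For the first claim, suppose that $\hat e_o\le\lambda p/16$. Then $h_p(o)\ge j$, and in Case 2 also $h_{p'}(o)\ge j-1$. Consider the first ending of a phase of class $p$ with $o$ closed. If $y$ is then in $(j,p)$, it is booked, because $M_p\ge j$. Otherwise $x$ is in its feeder. Since $p'\le p$, day $o$ has been closed for class $p'$. No phase of class $p'$ has ended since then, as that would have booked $x$. So $M_{p'}\ge j-1$, and $x$ is booked now. Both outcomes are contradictions. □

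We now fix $p$ and drop it from $N_p$, $N_p'$ and $P_p$. Each phase that ends is assigned to the first of the following types that applies.

**Type 1: a day of $O_p$ is closed during the phase.** There are at most $N$ such phases.

**Type 2: one of its blames is paid.** There are at most $P$ such phases.

Every reset is of type 1 or 2. To see this, suppose that its blame is unpaid. The trigger's tier is within $\lambda$ of $\tau(B)$ for the preceding conflict. By Observation 2, its certificate was still open when the phase began. The trigger had no open cheap day up to its deadline, so that deadline precedes the second local dispatch of its tier. The certificate is therefore closed during the phase.

**Type 3: a conflict at which the certificate of $A$ or $B$ is closed.** This certificate was closed before the phase began, so it is dear. By Observation 2, buffers blamed in different phases of this type with the same closed certificate have tiers more than $\lambda$ apart. By (3), there are at most $N'(1+\mu/\lambda)$ such phases.

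**Type 4: a conflict at which both certificates are open.** We call these phases *regular*.

For a regular phase $E$, write $B(E)$, $H(E)$ and $M(E)$ for the values at its conflict, and let $t(E)$ be the first open day. Let $\Gamma(E)$ be the maximal interval of days that contains $t(E)$ and on which the reach is at most $H(E)$. It contains all open days up to the deadline of $A$, and hence the certificate of $A$. Any two such intervals are disjoint or nested.

We claim that if $F$ is an earlier regular phase and $\Gamma(F)$ meets $\Gamma(E)$, then

$$\Gamma(E)\subset\Gamma(F),\qquad M(E)\le H(F),\qquad\tau(B(E))\le\tau(B(F)).\tag{4}$$

Since $B(E)$ is watched and has rank above $H(E)$, a day of reach above $H(E)$ was closed during $E$. All days closed during $E$ lie in $[t(F),t(E))$. Hence $t(F)\notin\Gamma(E)$, which forces $\Gamma(E)\subset\Gamma(F)$. Then $[t(F),t(E)]\subseteq\Gamma(F)$, so $M(E)\le H(F)$. The rank of $B(E)$ is at most $M(E)$, and that of $B(F)$ exceeds $H(F)$. This proves (4).

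Now let $E$ be a regular phase whose immediate predecessor $E^-$ is also regular. The certificate of buffer $A$ of $E^-$ lies in $\Gamma(E^-)$, and it is not closed during $E$. So $t(E)\in\Gamma(E^-)$, and (4) applies with $F=E^-$.

The deadline of $B(E)$ lies in $\Gamma(E^-)$. Otherwise, let $z$ be the day just after $\Gamma(E^-)$. It is open, it is no later than that deadline, and its reach exceeds $H(E^-)\ge M(E)$. So $z$ serves every watched buffer of rank above $H(E)$. One more open day serves the rest, which contradicts the failure of (I2). The certificate $o$ of $B(E)$ is open, so it too lies in $\Gamma(E^-)$. There are two cases.

Case 1: $o\notin\Gamma(E)$. Then $S(E)=\Gamma(E)\cap O_p$ is a nonempty proper subset of $S(E^-)$. These sets are distinct for different phases in this case. Indeed, if an earlier such phase $F$ had $S(F)=S(E)$, then either $F=E^-$ or (4) would apply to $F$ and $E^-$. Either way $S(E^-)\subseteq S(F)=S(E)$, which is impossible. A family of distinct nonempty subsets of $O_p$, any two of them disjoint or nested, has at most $2N$ members. So this case occurs at most $2N$ times.

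Case 2: $o\in\Gamma(E)$. The reach of $o$ is below the rank of $B(E)$, although $o$ is large for that rank. Hence $\hat e_o>\lambda p$, and $o$ is dear. Buffer $B(E)$ is not local, so (4) gives $\tau(B(E))<\tau(B(E^-))-\lambda$. If an earlier phase $F$ in this case has the same certificate $o$, then $\Gamma(F)$ and $\Gamma(E^-)$ both contain $o$. Thus $\tau(B(E^-))\le\tau(B(F))$, and the tier drops by more than $\lambda$ from $F$ to $E$. By (3), this case occurs at most $N'(1+\mu/\lambda)$ times.

It remains to add up. Let $U\le N+P+N'(1+\mu/\lambda)$ be the number of phases of types 1 to 3. At most $U$ regular phases directly follow one of these. The first phase can be regular only if $N\ge1$. Therefore

$$K_p\le2U+N+2N+N'(1+\mu/\lambda)\le8N+2P+3N'\mu/\lambda,$$

where we used $N'\le N$. □
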